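# Length of Destabilizing Orbits under Delayed Event Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum stable delay of a two-mode hybrid automaton is the threshold at which late event detection destroys its stability. For a class of planar systems, Legat et al. obtain it exactly from closed orbits with two transitions. We determine how far this approach extends to dimension $n\ge3$. Call a system regular if a trajectory at the critical delay returns, with positive frequency, near an arc that the delays can steer. For regular systems, closed orbits with at most $k$ transitions give the maximum stable delay with error $O(k^{-1/(n-2)})$. Our main result is a matching lower bound for every $n\ge 3$: no faster rate holds for regular $C^1$ systems, and no larger exponent holds for regular $C^\infty$ systems.

## I. Introduction

A simulator notices a mode transition only some time after the state has crossed the switching surface. This lag can make a stable system oscillate. Legat et al. [1] call the threshold the Maximum Stable Delay (MSD). Under geometric assumptions on a planar system, they identify it with the least delay that allows a closed orbit, and they find that orbit by optimizing over one turn around the equilibrium. They leave higher dimensions open.

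**Contributions.** Let $\sigma$ be the MSD, and let $\sigma_k$ be the estimate given by closed orbits with at most $k$ transitions (Section III). In Section IV we prove that
$$\sigma_k-\sigma=O\big(k^{-1/(n-2)}\big)$$
in dimension $n\ge3$, under a recurrence and rank condition that we call regularity. For each $n\ge 3$ we then construct:

- a regular $C^1$ system that attains this rate for every $k$, up to a logarithmic factor, and violates any prescribed faster rate;
- a regular $C^\infty$ system that attains the exponent $1/(n-2)$ along a subsequence.

Thus the two transitions that suffice in [1] can become about $\varepsilon^{-(n-2)}$ transitions for accuracy $\varepsilon$ (Section V). Without regularity, $\sigma_k$ need not converge to $\sigma$.

**Related Work.** The criterion of [1] is modelled on the Berger–Wang formula for the joint spectral radius [3]. There, products of length at most $k$ give error $O(1/k)$ by an inequality of Bochi [4]. For finite sets of matrices, Morris [5] obtains $O(k^{-r})$ for every $r$, in every dimension. Our examples show that the MSD behaves very differently. For continuous-time linear systems under arbitrary switching, periodic stability implies stability up to dimension three [6], but not beyond [7]. These results involve no guards or delays. We know of no earlier rate for the MSD.

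Several of our tools are borrowed. Closing a recurrent trajectory by enlarging the control range is classical [8]. Bounding the length of pseudo-orbits by a covering number appears in [9, Proposition 22], a paper that also discusses adding machines. We save one dimension in that count by Hirsch's argument that an unordered limit set is a Lipschitz graph [10]. The smooth examples use affine encodings of stacks [11] and successive periodic approximation in the spirit of [12].

## II. Motivating Example: A Bouncing Ball with a Dial

Picture a ball whose losses are exactly repaid when impacts are detected with delay $\sigma$. Attach a dial that advances by an irrational fraction $\alpha$ of a revolution at each bounce. At the critical delay the ball can bounce forever, but the state never repeats.

Suppose that an extra delay $\varepsilon$ lets each advance vary by $O(\varepsilon)$. Closing the orbit after $k$ bounces then requires $|\alpha-p/k|=O(\varepsilon)$ for some integer $p$. Short orbits therefore overestimate the MSD. Lemmas 2 and 3 turn this picture into a three-dimensional system.

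This raises our **research question**: how many transitions must a closed orbit have in order to locate the MSD within $\varepsilon$?

## III. Problem Formulation

**Definition 1.** A *bi-modal hybrid automaton* (BMHA) $\mathcal S$ of class $C^r$, $r\ge1$, consists of $C^r$ vector fields $f_1,f_2$ and a $C^r$ function $g$ on $\mathbb R^n$. We write
$$\mathrm{Dom}(1)=\{g\le0\},\qquad \mathrm{Dom}(2)=\{g\ge0\},\qquad G=\{g=0\}.$$

In [1] the delayed automaton is specified by a figure of [2]. We spell out the semantics used here.

**Definition 2.** A *trajectory of $\mathcal S_H$* is a pair $(q,x)$ with $\dot x=f_q(x)$. The state $x$ is continuous. The mode $q$ is right-continuous and has finitely many transitions in bounded time. We require that:

1. a mode is entered, or used initially, only at a point of its domain;
2. every time interval on which $x(t)\notin\mathrm{Dom}(q(t))$ has length at most $H$.

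A *closed orbit* is a periodic trajectory with $x$ nonconstant.

As in [1], a short visit to the other domain may be missed altogether. We assume that a point $x^*$ with $g(x^*)<0$ is globally asymptotically stable (GAS) for $f_1$ and for $\mathcal S_0$. Define
$$\sigma=\sup\{H: x^*\text{ is GAS for }\mathcal S_H\},$$
$$\sigma_k=\inf\{H:\mathcal S_H\text{ has a closed orbit with at most }k\text{ transitions per period}\},$$
with $\inf\emptyset=\infty$. The sequence $\sigma_k$ is nonincreasing and $\sigma_k\ge\sigma$. The planar algorithm of [1] computes $\sigma_2$.

**Problem 1.** Find the worst-case rate at which $\sigma_k$ approaches $\sigma$ in dimension $n$.

We use the maximum norm on real vectors. The letters $c$ and $C$ denote positive constants that may change from line to line.

## IV. Orbit Length and Stability

The proposition and the lemmas of this section are proved in the Appendix. We first describe where a trajectory can be steered.

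**Definition 3.** An *arc* is a trajectory on a compact interval with the following properties.

- At both ends $x\in\mathrm{Dom}(q)\setminus G$, and the final velocity is nonzero.
- It meets $G$ finitely often, always with $(\nabla g\cdot f_1)(\nabla g\cdot f_2)>0$.
- The $i$-th meeting is followed by exactly one transition, with delay $h_i^0\ge0$, strictly before the next meeting or the end.

Its *data* are its initial state $x^0$ and its delays $h^0$. Fix a hyperplane $\Sigma$ through its endpoint, transverse to the final velocity. Nearby data $(x,h)$ with $h\ge0$ define a nearby arc ending at a point $Q(x,h)\in\Sigma$. By the implicit function theorem, $Q$ extends to a $C^1$ map near $(x^0,h^0)$. The arc is *controllable* if the vectors $\partial Q/\partial h_i$ with $h_i^0>0$ span the tangent space of $\Sigma$.

This is a Kalman rank condition in which only the positive delays count as inputs.

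**Definition 4.** Given an arc and a trajectory, a *passage* is a piece of the trajectory that is one of the nearby arcs. Its *index* is the rank of its first transition among all transitions of the trajectory.

The system is *regular* if $\sigma<\infty$ and there are a controllable arc and a trajectory of $\mathcal S_\sigma$ with this property: for every neighbourhood $V$ of $(x^0,h^0)$, the indices of the passages with data in $V$ have positive upper density. It is *uniformly regular* if these indices form an infinite set with bounded gaps.

For dissipative systems without chattering, recurrence is automatic, and only the controllable arc has to be assumed.

**Proposition 1.** *Suppose that, for some $H_0>\sigma$, the trajectories of $\mathcal S_{H_0}$ extend to all positive times, eventually stay in a fixed compact set, and have a uniformly bounded number of transitions per unit time. Then $\mathcal S_\sigma$ has a uniformly recurrent trajectory other than rest at $x^*$. If one such trajectory contains a controllable arc, then $\mathcal S$ is uniformly regular.*

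The section $\Sigma$ has dimension $n-1$. However, shortening a delay is always allowed, and this saves one further dimension.

**Lemma 1.** *If $n\ge2$ and $\mathcal S$ is regular, there is $C$ such that, for each $\varepsilon\in(0,1]$, the system $\mathcal S_{\sigma+\varepsilon}$ has a closed orbit with at most $C\varepsilon^{-(n-2)}$ transitions.*

For the lower bounds, we store a counter in the remaining $m=n-2$ dimensions. It is convenient to design it in discrete time.

**Definition 5.** A *scheme* of class $C^r$ on $\mathbb R^m$, with $r\in\{1,\infty\}$, is a triple $(T,P,\nu)$ such that:

- $(T_s)_{s\in[0,1]}$ is a $C^{r+1}$ path of invertible affine maps, equal to the identity near $s=0$ and $s=1$;
- $P(s,\xi)\ge0$, both $P$ and $\partial_sP$ are $C^r$, and $P\ge1$ outside a compact subset of $(0,1)\times\mathbb R^m$;
- $\nu:\mathbb R^m\to[0,1]$ is smooth.

A *run* is a sequence $(s_j,\xi_j)_{j\ge0}$ with $P(s_j,\xi_j)=0$ and $\xi_{j+1}=T_{s_j}\xi_j$. Step $j$ is *steerable* if $\nu(\xi_{j+1})=0$. An *$\varepsilon$-cycle of length $k$* is a $k$-periodic sequence with
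$$P(s_j,\xi_j)\le\varepsilon,\qquad |\xi_{j+1}-T_{s_j}\xi_j|\le\varepsilon,$$
in which $\xi_{j+1}=T_{s_j}\xi_j$ whenever $\nu(T_{s_j}\xi_j)>\varepsilon$.

Thus $P$ penalizes illegal moves, while $\nu$ marks the places where no error is possible.

**Lemma 2.** *For every $C^r$ scheme on $\mathbb R^m$ that has a run, there is a $C^r$ BMHA on $\mathbb R^{m+2}$ with $\sigma=1$, with $f_1$ linear, and with $f_2=f_1$ outside a compact set. It has the following properties.*

1. *There is $c>0$ such that $\sigma_k\ge1+c\varepsilon$ whenever $0<\varepsilon\le1$ and the scheme has no $\varepsilon$-cycle of length at most $k$.*
2. *It is regular if the steerable steps of some run have positive upper density. It is uniformly regular if $\nu\equiv0$.*

We apply this to three families of schemes. The first is the dial of Section II.

**Lemma 3.** *Let $\alpha\in(0,1)$ be irrational, and let $\nu\equiv0$ or $\nu\equiv1$. There is a smooth scheme $(T,P,\nu)$ on $\mathbb R$ with a run such that, for $\varepsilon<1$, an $\varepsilon$-cycle of length $k$ forces $|\alpha-p/k|\le\varepsilon$ for some integer $p$. If $\nu\equiv1$, there is no such cycle.*

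The second is a binary counter on a Cantor set of full dimension. The gaps of the set prevent small errors from accumulating.

**Lemma 4.** *Let $m\ge1$. Let $\gamma_l>0$ satisfy $\sum_{l\ge1}\gamma_l\le1/(2m)$ and $2^{-1/4}\le\gamma_{l+1}/\gamma_l\le2^{1/4}$. There is a $C^1$ scheme on $\mathbb R^m$, with a run and with $\nu\equiv0$, such that for $l>l_0$ every $\varepsilon$-cycle with $\varepsilon<2^{-l}\gamma_l^3/9$ has length at least $2^{m(l-l_0)}$. The integer $l_0$ depends only on $m$.*

A smooth penalty is too flat to protect such narrow gaps. The third scheme instead magnifies and checks its own digits from time to time.

**Lemma 5.** *Let $m\ge2$ and $\mu\in\{m-1,m\}$. There are a smooth scheme on $\mathbb R^m$ and numbers $\varepsilon_t\to0$ such that every $\varepsilon_t$-cycle has length at least $\varepsilon_t^{-\mu+1/t}$. The steerable steps of some run have positive density. If $\mu=m-1$, then $\nu\equiv0$.*

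We can now answer Problem 1 for regular systems.

**Theorem 1.** *Let $\mathcal S$ be a regular $C^1$ BMHA on $\mathbb R^n$. If $n=2$, then $\sigma_k=\sigma$ for large $k$. If $n\ge3$, then $\sigma_k-\sigma=O(k^{-1/(n-2)})$.*

*Proof.* Apply Lemma 1. For $n=2$, its bound does not depend on $\varepsilon$. ∎

**Theorem 2.** *Let $n\ge3$. Each of the following systems exists on $\mathbb R^n$, with $\sigma=1$, with $f_1$ linear, and with $f_2=f_1$ outside a compact set.*

*(a) For any positive sequence $a_k\to0$, a uniformly regular $C^1$ system with*
$$\sigma_k-\sigma\ge c\,k^{-1/(n-2)}(\log k)^{-4}\quad\text{for all }k\ge2,$$
$$\sigma_k-\sigma\ge a_k\,k^{-1/(n-2)}\quad\text{for infinitely many }k.$$

*(b) A regular $C^\infty$ system with $\limsup_k k^\beta(\sigma_k-\sigma)=\infty$ for every $\beta>1/(n-2)$.*

*(c) A uniformly regular $C^\infty$ system with $\limsup_k k^\beta(\sigma_k-\sigma)=\infty$ for every $\beta>1/\max(1,n-3)$.*

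*Proof.* Put $m=n-2$. For (a), choose increasing integers $l_t>l_0$ such that $k_t=2^{m(l_t-l_0)}-1$ satisfies $a_{k_t}\le2^{-4t}$. For small $c$, the sequence
$$\gamma_l=c\Big((l+10)^{-4/3}+\sum_{t\ge1}2^{-t}\,2^{-|l-l_t|/4}\Big)$$
meets the hypotheses of Lemma 4. By Lemma 2,
$$\sigma_k-1\ge c\,2^{-l}\gamma_l^3\qquad\text{whenever }k<2^{m(l-l_0)}.$$
Taking the least such $l$ gives the first bound. Taking $l=l_t$ gives $\sigma_{k_t}-1\ge c\,2^{-3t}k_t^{-1/m}$, and hence the second.

For (b) and (c) with $m\ge2$, apply Lemmas 2 and 5 with $\mu=m$ and $\mu=m-1$ respectively. They give $\sigma_k-1\ge c\varepsilon_t$ at $k=\lceil\varepsilon_t^{-\mu+1/t}\rceil-1$.

For $m=1$, use Lemma 3 with $\nu\equiv0$. Choose $\alpha$ whose convergents $p_t/q_t$ satisfy $q_{t+1}\ge q_t^t$. Recall that
$$\frac1{2q_tq_{t+1}}<\Big|\alpha-\frac{p_t}{q_t}\Big|<\frac1{q_tq_{t+1}}.$$
Any other fraction with denominator at most $k_t=\lfloor q_{t+1}/2\rfloor$ is at least $2/(q_tq_{t+1})$ away from $p_t/q_t$. So all fractions with denominator at most $k_t$ are more than $1/(2q_tq_{t+1})$ away from $\alpha$. Lemma 2 gives $\sigma_{k_t}-1\ge c\,k_t^{-1-1/t}$. ∎

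## V. Results

Let $k(\varepsilon)$ be the least $k$ with $\sigma_k\le\sigma+\varepsilon$. This is the number of transitions that a search for closed orbits must allow in order to reach accuracy $\varepsilon$. Theorems 1 and 2(a) give the following.

**Corollary 1.** *Let $n\ge3$. Every regular system has $k(\varepsilon)=O(\varepsilon^{-(n-2)})$. Some uniformly regular $C^1$ system has, for all small $\varepsilon$,*
$$k(\varepsilon)\ge c\left(\frac{1}{\varepsilon\,\log^4(1/\varepsilon)}\right)^{n-2}.$$

The error of a truncated search lies on the unsafe side, since every delay between $\sigma$ and $\sigma_k$ already destroys stability.

The hypothesis of Theorem 1 cannot simply be dropped. Lemmas 2 and 3 with $\nu\equiv1$ give a smooth system on $\mathbb R^3$ with $\inf_k\sigma_k>\sigma=1$.

Our lower bounds concern the length of closed orbits, so they do not apply to every conceivable algorithm. The examples use missed events and a switching surface with $n+2$ components.

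## VI. Conclusion

For regular systems, closed orbits determine the MSD in every dimension. Orbits of bounded length always suffice in the plane. In dimension $n\ge3$, the optimal exponent of convergence is $1/(n-2)$, for both $C^1$ and $C^\infty$ systems.

Two narrower questions remain open. For systems that are both smooth and uniformly regular, with $n\ge4$, we only place the exponent between $1/(n-2)$ and $1/(n-3)$. For analytic or affine systems we prove no lower bound.

## Appendix: Proofs

A *cutoff* is a smooth function with values in $[0,1]$. We fix a cutoff $\eta$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

### Proof of Proposition 1

Give trajectories the topology of locally uniform convergence of $x$ and local $L^1$ convergence of $q$. Choose an open neighbourhood $U\subset\{g<0\}$ of $x^*$ that is forward invariant for $f_1$. A trajectory in mode 1 inside $U$ follows $f_1$ forever. Hence $x^*$ is locally asymptotically stable for every $H$. For $H>\sigma$ there is therefore a nonconvergent trajectory, and it is never in mode 1 inside $U$.

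Take such trajectories for $H\downarrow\sigma$, shift them far forward in time, and extract a limit defined on $\mathbb R$. Transitions that coalesce either merge into one admissible transition or cancel at a point of $G$. On an interval where $g\ne0$, only one direction of transition is possible, so the delay bound also passes to the limit. The limit is a trajectory of $\mathcal S_\sigma$ that is never in mode 1 inside $U$. By the same argument, the closure of its time shifts is a compact set of such trajectories. Birkhoff's recurrence theorem gives a uniformly recurrent one.

Suppose a uniformly recurrent trajectory contains a controllable arc. Start the arc slightly later if necessary, so that no transition occurs at its initial time. Along any nearby trajectory, $g$ is strictly monotone near each crossing, whichever mode is active, and nonzero elsewhere. Each crossing therefore permits only one transition, and closeness of $q$ forces it to occur at nearly the same time. So all nearby trajectories contain passages with nearby data. These passages recur with bounded gaps in time, and hence in index. ∎

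### Proof of Lemma 1

Put $d=n-1$. Select $d$ positive delays whose derivatives form a basis, and use that basis as coordinates on $\Sigma$. The implicit function theorem gives a correction $U(x,h,z)\in\mathbb R^d$ of the selected delays with $Q(x,h+U)=z$. At the reference arc, $\partial_zU$ is the identity. Hence there is a compact neighbourhood $V$ of the data such that, for $(x,h)\in V$ and $z\in Q(V)$, the corrected delays stay positive and
$$|U-v|\le|v|/4,\qquad\text{where }v=z-Q(x,h).\tag{1}$$

Let $N$ be the number of transitions of the arc. Among the passages with data in $V$, keep one for every $(N+1)$-th index that occurs. These passages are disjoint, and their indices have some upper density $\delta>0$. Let $z_1,z_2,\dots$ be their endpoints.

For $j<i$, follow the trajectory from $z_j$ and correct passage $i$ so that it ends at $z_j$. This gives a closed orbit. By (1), its delays are at most $\sigma+\frac54|z_j-z_i|$. They are at most $\sigma$ if $z_j-z_i$ lies in the open cone
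$$\mathcal C=\{v: v_a<-|v|/2\text{ for all }a\},$$
because every component of $U$ is then negative.

Let $Z$ be the set of accumulation points of $(z_i)$. If two points of $Z$ differ by an element of $\mathcal C$, we can choose $j<i$ with $z_j-z_i\in\mathcal C$. Then $\mathcal S_\sigma$ has a closed orbit, and we are done.

Otherwise, let $v$ be a difference of points of $Z$, with its sign chosen so that $\max_a v_a=|v|$. Since $-v\notin\mathcal C$, some component of $v$ is at most $|v|/2$. Thus
$$|v|\le4\max_a|v_a-v_d|.$$
The map $z\mapsto(z_a-z_d)_{a<d}$ is therefore a bi-Lipschitz embedding of $Z$ in $\mathbb R^{n-2}$. So $Z$ is covered by fewer than $M\le C\varepsilon^{-(n-2)}$ sets of diameter $\varepsilon/4$.

All sufficiently late $z_i$ lie within $\varepsilon/4$ of $Z$. There are also arbitrarily late blocks of $\lceil 2M/\delta\rceil$ consecutive transitions that contain $M$ of our indices. In such a block, two endpoints are within $3\varepsilon/4$ of each other. They give a closed orbit of $\mathcal S_{\sigma+\varepsilon}$ with at most $\lceil2M/\delta\rceil+N$ transitions. ∎

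### Proof of Lemma 2

**Mode 1.** Let $\Theta=10(m+4)$. On $\mathbb C\times\mathbb R^m$, define $f_1$ by
$$\dot z=(2\pi\mathrm i-1)z/\Theta,\qquad \dot w=-w/\Theta.$$
For $z\neq0$, use coordinates $\theta\in[0,\Theta)$, $y\in\mathbb R$ and $\xi\in\mathbb R^m$ given by
$$z=\exp\big(y+(2\pi\mathrm i-1)\theta/\Theta\big),\qquad w=|z|\,\xi.$$
Then $f_1=\partial_\theta$. At the end of each turn, $\theta$ returns to $0$ and $y$ drops by $1$.

**The guard.** For $1\le i\le m+4$, put $\theta_i=10i-5$, and call the slab $|\theta-\theta_i|<5$ *station $i$*. In it we write $s=\theta-\theta_i$.

Each station contains one component of $\mathrm{Dom}(2)$, which we call its island. The island is the product of $\mathbb R^m$ with a smoothly bounded compact disc in the $(\theta,y)$-plane. The disc lies in $-4<s<1$, and its boundary meets each line $y=\text{const}$ at most twice. For $|y|\le16$ it is given by $-D_i(y)\le s\le0$, where
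$$D_1=1+\zeta,\qquad D_2=1-\zeta,\qquad D_i=3\quad(i\ge3).$$
Here $\zeta(y)$ is smooth, odd and nondecreasing, with $|\zeta|\le1/4$ and $\zeta(y)=y$ for $|y|\le1/8$. Let $g$ be a smooth defining function for the islands, equal to $-1$ near $z=0$.

For $H\le2$, a trajectory enters each station in mode 1. It either misses the island, or switches to mode 2 in it and switches back with a delay $h\le H$ after leaving it. We set $h=0$ for a miss.

**Mode 2.** Fix a cutoff $\psi$ supported in $(1/4,7/4)$ and equal to $1$ on $[1/2,3/2]$. Let $\omega(s)$ be $s-1$ times a cutoff supported in $(1/2,3/2)$ and equal to $1$ near $1$. Let $\chi_1(\xi)$ be a compactly supported cutoff equal to $1$ within distance $1$ of $\{T_s\xi:P(s,\xi)<1\}$.

To each station $i\ge3$ we assign a path $A_s$ and a function $p(s,\xi)$, for $0\le s\le2$.

- Station 3 has $A_s=T_s$ and $p=(1-P)\,\eta(1-P)$, extended by the identity and by $0$ for $s\ge1$. Thus $0\le p\le1$, with $p=1$ when $P=0$, and $P\le1-p$ when $p>0$.
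- Station $4+a$, for $0\le a\le m$, has
$$A_s\xi=\xi+\omega(s)e_a,\qquad p=\chi_1(\xi)\big(\omega(s)-\psi(s)\nu(\xi)\big).$$
Here $e_0=0$ and $e_1,\dots,e_m$ is the standard basis.

Let $B$ be a ball containing the support of $\chi_1$ and the $\xi$-projections of the supports of all the $p$. Let $\chi_0(y)$ be a cutoff supported in $(-11,11)$ and equal to $1$ on $[-10,10]$. Let $\chi(y,\xi)$ be a compactly supported cutoff, with support in $|y|<16$, that equals $1$ when $|y|\le15$ and $\xi$ lies in any of the sets $A_sB$. Set
$$f_2-f_1=-\chi\,\psi(s+1)\,\partial_y$$
in stations 1 and 2. In the other stations, for $0<s<2$, set
$$f_2-f_1=\chi\Big[\chi_0(y)\,(\partial_sp)(s,A_s^{-1}\xi)\,\partial_y+(\partial_sA_s)(A_s^{-1}\xi)\cdot\partial_\xi\Big].$$
Elsewhere let $f_2=f_1$. The difference is $C^r$ and has compact support away from $z=0$.

Consider a station $i\ge3$ entered at $(y,\xi)$. If $|y|<11$ and $\xi\in B$, a delay $h$ sends $\xi$ to $A_h\xi$ and moves $y$ along the flow of $\chi_0\partial_y$ for time $p(h,\xi)$. By uniqueness of solutions, paths from other entry points never meet these paths, so they keep $y$ constant. In all cases, the change of $y$ lies between $0$ and $p(h,\xi)$. It equals $p(h,\xi)$ if $|y|\le5$.

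**One turn.** Let a turn take $(y,\xi)$ to $(y^+,\xi^+)$, and let $\delta_i$ be the change of $y$ in station $i$. Then
$$y^+-y=-\ell+\sum_{i\ge4}\delta_i,\qquad \ell=(-\delta_1)+(-\delta_2)+(1-\delta_3).\tag{2}$$
The three terms of $\ell$ are nonnegative, and $\delta_i\le\max(H-1,0)$ for $i\ge4$. We claim that
$$\ell\ge\min\big(1+|\zeta(y)|-H,\ \tfrac12\big).\tag{3}$$

This is clear if $\delta_3=0$. Otherwise station 3 is entered with $|y|<11$ and $\xi\in B$. Each of the first two stations changes $y$ by at most $3/2$, so $\chi=1$ throughout them. Since $y$ can only decrease there, one of their islands is entered at width at least $1+|\zeta(y)|$. The trajectory can spend at most time $H$ of that crossing in mode 1. In mode 2, $y$ decreases at unit speed for $-1/2\le s\le0$. This proves (3).

**The MSD is 1.** If $H<1$, then (2) and (3) show that $y$ decreases by a fixed amount at every turn. Hence $z\to0$ and the motion is eventually linear, so the origin is GAS.

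For $H=1$, take a run and start at $y=0$, $\xi=\xi_0$. In turn $j$, miss the first two islands and switch immediately on entering each of the others. Leave island 3 with delay $s_j$. Leave the remaining islands with delay $1$ if step $j$ is steerable, and with delay $0$ otherwise. The turn ends at $(0,\xi_{j+1})$. This trajectory does not converge, so $\sigma=1$.

**Regularity.** In a steerable turn of this trajectory, the piece through stations $4,\dots,m+4$ is an arc whose data depend continuously on $\xi_{j+1}$. We have $\omega'(1)=1$, and $\nabla\nu=0$ wherever $\nu=0$. So the derivatives of the final $(y,\xi)$ with respect to the positive delays are $(1,e_a)$, for $0\le a\le m$. The arc is therefore controllable.

Every turn has the same number of transitions. Suppose that the steerable steps have positive upper density. By compactness and finite subadditivity of upper density, there is a zero of $\nu$ each of whose neighbourhoods they visit with positive upper density. The arc at that point shows that the system is regular. If $\nu\equiv0$, choose a uniformly recurrent element of the compact shift-invariant set of runs. This gives uniform regularity.

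**Closed orbits.** Let $H=1+\varepsilon$, and assume that $\varepsilon'=(m+2)\varepsilon<1/8$. A closed orbit avoids $z=0$ and consists of whole turns. By (2) and (3),
$$y^+-y\le\varepsilon'-|\zeta(y)|.$$
So a turn with $y^+\ge y$ starts at $|y|\le\varepsilon'$. Apply this to the turn that starts lowest and to the turn that ends highest. It follows that all turns start in $[-\varepsilon',2\varepsilon']$. Equation (2) now gives
$$\ell+\sum_{i\ge4}(\varepsilon-\delta_i)\le4\varepsilon'<\tfrac12,$$
and every term on the left is nonnegative.

In particular $\delta_3\ge1-4\varepsilon'>0$. So each turn contains a transition, and the delay $s$ at island 3 satisfies $P(s,\xi)\le4\varepsilon'$. The later stations are entered with $|y|\le5$ and $\chi_1=1$. Their delays $h_a$ therefore satisfy
$$\omega(h_a)-\psi(h_a)\nu\ge-4\varepsilon',\qquad \omega(h_a)\le\varepsilon,$$
where $\nu$ is evaluated at the entry point. Hence $|\xi^+-T_s\xi|\le4\varepsilon'$. If $\xi^+\ne T_s\xi$, the first $a$ with $\omega(h_a)\ne0$ has $\psi(h_a)=1$, and this gives $\nu(T_s\xi)\le5\varepsilon'$.

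A closed orbit with $k$ transitions thus yields a $5\varepsilon'$-cycle of length at most $k$. This proves property 1. ∎

### Proof of Lemma 3

Let $T_s$ be a path of translations that equals translation by $\alpha$ on one interval and by $\alpha-1$ on another. Let $P$ vanish when $s$ is the midpoint of either interval and $\xi\in[0,1]$. Let $P\ge1$ when $s$ is outside both intervals or $|\xi|\ge2$.

The fractional parts of $j\alpha$ give a run. Summing the displacements around an $\varepsilon$-cycle gives $|k\alpha-p|\le k\varepsilon$. If $\nu\equiv1$, every step is exact, so $k\alpha=p$, which is impossible. ∎

### Proof of Lemma 4

**The counter.** Put
$$r_l=2^{-l}\Big(1+\sum_{i\ge l}\gamma_i\Big),\qquad d_l=2^{-l}\gamma_l,\qquad w_l=2^{-l}\gamma_l^3.$$
The sequences $d_l$ and $w_l$ decrease. Also $2^{-l}\le r_l\le2^{1-l}$ and $r_l-\sum_{i>l}r_i\ge d_l$.

For $j=m(l-1)+i$ with $1\le i\le m$, set $l(j)=l$ and $u_j=r_le_i$. Encode a binary sequence $a=(a_j)_{j\ge1}$ by $X(a)=\sum_j a_ju_j$, and let $K$ be the set of all codes. If $a$ and $a'$ differ among their first $ml$ digits, then
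$$|X(a)-X(a')|\ge d_l.\tag{4}$$
Write $a+1$ for binary addition with $a_1$ as the lowest digit. With the carries $c_j(a)=a_1\cdots a_j$, we have
$$X(a+1)-X(a)=u_1+\sum_{j\ge1}c_j(a)(u_{j+1}-2u_j).\tag{5}$$

**The scheme.** Put $\tau_1=1/4$ and $\tau_{j+1}=\tau_j+\gamma_{l(j)}$, so that $\tau_j<3/4$. Define
$$\psi_j(s)=\eta\Big(\frac{s-\tau_j}{\gamma_{l(j)}}\Big),\qquad v(s)=u_1+\sum_{j\ge1}\eta(\psi_j(s))(u_{j+1}-2u_j).$$
The function $v$ is $C^2$, because $\sum_l2^{-l}\gamma_l^{-2}<\infty$. Let $T_s\xi=\xi+v(s)$ on $[1/8,7/8]$, and extend this path by translations to the identity.

For $l=l(j)$, choose cutoffs $\varphi_j$ and $\kappa_l$ with gradients bounded by $C/d_l$, as follows.

- The function $\varphi_j$ equals $c_j(a)$ within $d_l/4$ of each $X(a)$. This is possible by (4).
- The function $\kappa_l$ vanishes on $K$ and equals $1$ at distance at least $d_l/4$ from $K$.

Let $P_0$ be a cutoff that vanishes on $[1/4,3/4]\times K$ and equals $1$ outside a compact subset of $(1/8,7/8)\times\mathbb R^m$. Set $\nu\equiv0$ and
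$$P=P_0+\sum_{j\ge1}w_{l(j)}\Big[\kappa_{l(j)}(\xi)+\big(\varphi_j(\xi)-\psi_j(s)\big)^2\Big].$$
The derivatives $\partial_\xi$, $\partial_s$, $\partial_s\partial_\xi$ and $\partial_s^2$ of the $j$-th term are $O(\gamma_{l(j)})$. Hence $P$ and $\partial_sP$ are $C^1$.

If the first zero of $a$ is at position $j$, then $\psi_i(\tau_j)=c_i(a)$ for all $i$. So $P(\tau_j,X(a))=0$ and $T_{\tau_j}X(a)=X(a+1)$. Counting from zero gives a run.

**Cycles.** Let $\varepsilon<w_l/9$ and $J=ml$. Consider a point $(s,\xi)$ of an $\varepsilon$-cycle. Since $\kappa_l(\xi)<1$, the point $\xi$ lies within $d_l/4$ of some $X(a)$. By (4), it determines the first $J$ digits of $a$. For $j\le J$ we have $|\psi_j(s)-c_j(a)|<1/3$, and hence $\eta(\psi_j(s))=c_j(a)$. Let $a'$ be a sequence associated in the same way with the next point.

Suppose $c_J(a)=0$. Then $s<\tau_{J+1}$, so $\psi_j(s)=0=c_j(a)$ for all $j>J$. By (5),
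$$|X(a')-X(a+1)|\le d_l/2+\varepsilon<d_l.$$
The integer formed by the first $J$ digits therefore increases by one. It follows that the cycle contains a point with $c_J(a)=1$.

At such a point, the first $J$ digits of $a+1$ vanish, so $|X(a+1)|\le2^{1-l}$. Also $v(s)$ differs from (5) by at most $3\sum_{j>J}|u_j|\le6m\,2^{-l}$. Hence $|X(a')|\le(6m+3)2^{-l}$. Choose $l_0$ with $2^{l_0}>6m+3$. Then the first $m(l-l_0)$ digits of $a'$ vanish. By the previous paragraph, these digits next run through all their $2^{m(l-l_0)}$ values. ∎

### Proof of Lemma 5

We build finite counters, insert each one near a periodic run by a small perturbation, and pass to the limit.

**Step 1: finite counters.** A *program* is a finite directed graph acting on a register $\rho\in\mathbb R^m$. Each edge $e$ carries an affine map $F_e$. Each vertex $v$ carries a box $K_v$ and is labelled *exact* or *noisy*. A *$\delta$-loop* is a periodic walk with periodic registers $\rho_j$ such that
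$$\operatorname{dist}(\rho_j,K_{v_j})\le1/10,\qquad|\rho_{j+1}-F_{e_j}\rho_j|\le\delta,$$
and with no error on arrival at an exact vertex.

Fix $L\ge1$, and let $b\to\infty$ through multiples of $m!$. Constants may depend on $m$ and $L$, but not on $b$. We construct programs with three properties.

- **(P1)** There are $O(b^2)$ vertices and edges. The boxes and the translation parts of the $F_e$ lie within $O(b)$ of the origin. The linear parts take $O(1)$ values, all tending to the identity.
- **(P2)** Some $0$-loop has $\rho_j\in K_{v_j}$, has distinct pairs $(v_j,\rho_j)$ within a period, and has maps that compose to the identity. Its proportion of noisy vertices tends to $1$.
- **(P3)** Every $b^{-L-3}$-loop has length at least $b^{\mu L}$.

An *instruction* is a choice among $O(b)$ affine maps with a common linear part $A$, which will be a positive diagonal matrix or a shear. We implement it by a chain of $b$ edges with linear part $A^{1/b}$. The last edge is replaced by parallel edges that carry the possible translations. Requirements on the register are imposed through the boxes. Coordinates on which nothing is required are allowed the range $[-Cb,Cb]$.

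The integers $b_i=ib+1$, for $1\le i\le\mu$, are pairwise coprime. The program repeats the following round.

1. For all $i\le\mu$, add either $b_i^{-L}$ or $b_i^{-L}-1$ to $\rho_i$.
2. Test each coordinate $i\le\mu$, as described below.
3. Wait for $b^2$ identity steps, arriving at noisy vertices.

In the tests, $a$ denotes a freely chosen digit in $\{0,\dots,b_i-1\}$.

*The test for $\mu=m$.* All its vertices are exact. Fix $i'\ne i$. Apply $L$ times the instruction
$$(\rho_i,\rho_{i'})\mapsto\Big(b_i\rho_i-a,\ \frac{\rho_{i'}+2a}{2b_i}\Big),$$
require $\rho_i=0$, and then apply the inverse instruction $L$ times. Require $\rho_{i'}\in[0,1]$ before and after each instruction.

Undoing an instruction with a wrong digit shifts $\rho_{i'}$ by at least $2$, which violates the last requirement. So the test restores the register, and it certifies that $\operatorname{dist}(b_i^L\rho_i,\mathbb Z)\le1/10$.

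*The test for $\mu=m-1$.* Here every vertex of the program is noisy. Perform the following for each of the two signs. Require $\rho_m=0$. Apply $\rho_m\mapsto\rho_m/b_i$ $L$ times, then $\rho_m\mapsto\rho_m\pm\rho_i$ once, then $\rho_m\mapsto b_i\rho_m\mp a$ $L$ times. Require $\rho_m=0$ again.

This adds $\pm b_i^L\rho_i$ and an integer to $\rho_m$. The linear parts for the two signs cancel. There are $O(b)$ errors of size $b^{-L-3}$, each amplified by $O(b^L)$. So the test certifies that $\operatorname{dist}(b_i^L\rho_i,\mathbb Z)\le1/5+o(1)$.

In both cases, consider a $b^{-L-3}$-loop. From one round to the next, $b_i^L\rho_i$ increases by $1$ modulo $b_i^L$, up to an error $O(1/b)$. At the tests, its nearest integer therefore increases by exactly $1$ modulo $b_i^L$. The number of rounds is then divisible by $\prod_ib_i^L\ge b^{\mu L}$. This proves (P3).

For (P2), start at $\rho=0$, keep the counters in $[0,1)$, and use their true digits for $\prod_ib_i^L$ rounds. At any vertex the register determines the counter values; in the first test, the removed digits can be read from $\rho_{i'}$. The pairs $(v_j,\rho_j)$ are therefore distinct. The composition of the maps has identity linear part and fixes $0$, so it is the identity. Only $O(b)$ steps of a round lie outside the wait. Property (P1) holds by construction.

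**Step 2: inserting a counter.** Call a periodic run $(s_j,\xi_j)_{j\in\mathbb Z/M}$ *free* if:

- the points $\xi_j$ are distinct, and $P=0$ near each $(s_j,\xi_j)$;
- $T_s$ is independent of $s$ near each $s_j$;
- $T_{s_{M-1}}\cdots T_{s_0}$ is the identity.

Its *share* is the proportion of the points $\xi_j$ near which $\nu$ vanishes identically.

*Claim.* Let a smooth scheme have a free run, and let $t\ge2$ and $\delta>0$. There is a perturbation $(T',P',\nu')$ of size at most $\delta$ in $C^t$, with $P'\ge P$ and $\nu'\ge\nu$, that has a free run whose share is at least the old share minus $\delta$. For some $\varepsilon<\delta$, all its $\varepsilon$-cycles have length at least $\varepsilon^{-\mu+1/t}$. If $\mu=m-1$, then $\nu'=\nu$.

To prove this, move $s_0$ slightly so that it differs from the other $s_j$. Choose intervals $I_j$ around the $s_j$ on which $T$ is constant, with $I_0$ disjoint from the others. Choose small disjoint closed balls $B_j$ around the $\xi_j$, such that $T_{s_j}B_j$ misses every $B_i$ with $i\ne j+1$. Arrange also that $P=0$ on $I_0\times B_0$. Write $\Phi_j=T_{s_{j-1}}\cdots T_{s_0}$, so that $\Phi_0=\Phi_M=\mathrm{id}$.

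Put
$$\lambda=b^{-2t-4},\qquad\varepsilon=\lambda\,b^{-L-4}.$$
Fix $L$ so large that $\varepsilon<\lambda^{t+1}$ and $b^{\mu L}\ge\varepsilon^{-\mu+1/t}$. Neither condition depends on $b$. From now on, constants may depend on everything except $b$.

Take the program of Step 1. Let $R$ be a cube of radius $O(b)$ about the origin that contains the $1/10$-neighbourhoods of all the boxes and their images under all the $F_e$. Choose offsets $o_v$ of size $O(b^3)$ such that the cubes $o_v+R$ are at least $b$ apart. Encode a vertex and a register by
$$[v,\rho]=\xi_0+\lambda(o_v+\rho).$$
For large $b$, all the sets $[v,R]$ lie in $B_0$.

An edge $e:v\to v'$ defines an affine map $\Gamma_e$ by $\Gamma_e[v,\rho]=[v',F_e\rho]$. It has the same linear part as $F_e$, and it moves $\xi_0$ by $O(\lambda b^3)$. We choose a smooth path $\Gamma_s$, for $s\in I_0$, that is the identity near the ends and equals $\Gamma_e$ on disjoint intervals $I_e$ of length at least $cb^{-2}$.

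To construct it, divide $I_0$ into $O(1)$ blocks, one for each linear part. On each block, a fixed bump moves the linear part, centred at $\xi_0$, from the identity to its required value and back. On the plateau of that bump, $O(b^2)$ disjoint bumps supply the translations. By (P1), the $C^t$ distance of $\Gamma$ from the identity is
$$o(1)+O(\lambda b^{3+2t})=o(1).$$
Set $T'_s=T_s\Gamma_s$ on $I_0$, and $T'_s=T_s$ elsewhere.

Let $v(e)$ be the source of $e$, and put
$$\mathcal N=\bigcup_{j\ne0}(I_j\times B_j)\ \cup\ \bigcup_e I_e\times\big\{[v(e),\rho]:\operatorname{dist}(\rho,K_{v(e)})\le1/10\big\}.$$
Choose a cutoff $P^*$ that equals $1$ outside $\mathcal N$. Make it vanish on fixed neighbourhoods of the points $(s_j,\xi_j)$ with $j\ne0$, and near each set $\{\text{midpoint of }I_e\}\times[v(e),K_{v(e)}]$.

Choose a cutoff $\nu^*$ that equals $1$ on the sets $\Phi_j[v,R]$ with $v$ exact and vanishes near those with $v$ noisy. If every vertex is noisy, take $\nu^*=0$. Both cutoffs can be chosen with $C^t$ norm $O(\lambda^{-t})$. Hence
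$$P'=P+\lambda^{t+1}P^*,\qquad\nu'=\nu+\lambda^{t+1}\nu^*$$
are perturbations of size $o(1)$ in $C^t$.

The loop of (P2) lifts to a free run of the new scheme, with $M$ steps for each edge. For large $b$, the function $\nu'$ vanishes near its point $\Phi_j[v,\rho]$ whenever $v$ is noisy and $\nu$ vanishes near $\xi_j$. So the share decreases by at most $o(1)$.

Now take an $\varepsilon$-cycle of the new scheme. It stays in $\mathcal N$, because $\varepsilon<\lambda^{t+1}$. It therefore visits the balls $B_j$ in cyclic order. In $B_0$ it is at a code $[v,\rho]$, with $s\in I_e$ for some edge $e:v\to v'$. Since $\Phi_M=\mathrm{id}$, after $M$ steps it is at
$$\big[v',\ F_e\rho+O(\varepsilon/\lambda)\big].$$
If $v'$ is exact, then $\nu'>\varepsilon$ at each successive landing point $\Phi_j[v',F_e\rho]$, so no error occurs. For large $b$, the cycle thus projects to a $b^{-L-3}$-loop. Property (P3) proves the claim.

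**Step 3: the limit.** Start with $T=\mathrm{id}$, with $\nu\equiv0$, and with a penalty $P$ that vanishes near $(1/2,0)$. This scheme has a free run of length $1$ and share $1$. Apply the claim for $t=2,3,\dots$, obtaining schemes $(T^{(t)},P^{(t)},\nu^{(t)})$ and numbers $\varepsilon_t$.

For $\varepsilon<1$, the absence of $\varepsilon$-cycles below a given length survives any increase of $P$ and $\nu$. It also survives small uniform changes of $T$. Indeed, cycles of a fixed length lie in a compact set, and their defining conditions are closed.

We may therefore choose the successive values of $\delta$ with sum below $1/2$, and so small that the maps stay invertible and every length bound holds in the limit. The path $T$ is only ever modified on a fixed compact subset of $(0,1)$. The limit $(T,P,\nu)$ is thus a smooth scheme, with $\nu\equiv0$ if $\mu=m-1$.

Each free run defines a shift-invariant probability measure on a fixed compact space of sequences. Take a weak limit of these measures. Since $P^{(t)}$ increases to $P$ and $T^{(t)}\to T$ uniformly, the limit measure is carried by runs of $(T,P,\nu)$.

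All shares are at least $1/2$, and $\nu^{(t)}$ increases with $t$. So each closed set $\{\nu^{(t)}(\xi_1)=0\}$ has limit measure at least $1/2$. These sets decrease to $\{\nu(\xi_1)=0\}$, which therefore also has measure at least $1/2$. By Birkhoff's ergodic theorem, the steerable steps of some run have positive density. ∎
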